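\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\hr}{\mathrm{hier}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\Unf}{Unf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
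\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Tight Minimax Separation between Flat and Hierarchical Agentic Theorem Provers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical theorem prover proves a lemma once, while a flat prover proves it again at every use. Does this change the number of training proofs that are needed? Sonoda, Akiyama and Uezato showed that order $(L/\delta)^{1/(p\gamma)}$ proofs suffice for either prover, where $L$ is its number of decisions, $\delta$ is the failure level, $\gamma$ is the exponent of its learning curve, and $p<1$ comes from a margin condition. Their exponential separation compares these two upper bounds. We separate the sample complexities themselves. First, we improve the upper bounds to $(L/\delta)^{1/\gamma}$ and remove the margin condition. Second, we give one family of theorems on which this order is minimax optimal for both provers, so that every flat learner needs exponentially more proofs than a hierarchical learner given the same data. Third, for Lipschitz teachers we determine both minimax sample complexities up to constant factors. For such teachers the gap can be exponential when the search keeps at least two candidates per step, and it disappears with one candidate or with a fixed probability floor.
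\end{abstract}

\section{Introduction}

An \emph{agentic theorem prover} uses a learned policy to propose proof steps and a verifier to check them. Many such provers also state lemmas and reuse them. It is classical that lemmas shorten proofs \citep{boolos}. Our question concerns data:
\emph{how many training proofs must a prover see when it can reuse subproofs, and how many when it cannot?}

\citet{sau} introduced a model for this question. A teacher produces proofs with shared blocks, and two students are trained on the inlined versions of these proofs. The flat student makes $L_\fl$ decisions per proof. The hierarchical student makes $L_\hr$ decisions, which may be exponentially fewer. Their main theorem (Theorem~6) assumes a log-loss learning curve $N^{-\gamma}$ and a margin condition with exponent $\beta$. It concludes that
\[
N\gtrsim (L/\delta)^{1/(p\gamma)},\qquad p=\beta/(\beta+2),
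\]
traces suffice for a student with $L$ decisions. As those authors point out, a gap between two sufficient sample sizes leaves open that a better flat learner needs no more data than the hierarchical one.

We show that no such flat learner exists in general, and we find the correct exponents. The reason is that copies of one lemma arise in different contexts and need not look alike to a policy. A flat prover has to act correctly on the least familiar copy. A hierarchical prover has to act correctly on one copy only.

\paragraph{Why a minimax theory?}
Proof length enters the earlier bounds through a union bound, and such dependence is often spurious. For instance, for deterministic classes of finite dimension, whole reasoning traces can be learned at the rate of a single step \citep{li}. A lower bound against all learners is needed to tell whether length has a real cost. Both outcomes occur below.

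\paragraph{Contributions.}
\begin{itemize}
\item Under the hypotheses of the earlier theorem, without the margin condition, order $(L/\delta)^{1/\gamma}$ traces suffice (Theorem~\ref{thm:curve}).
\item For every $\gamma\in(0,1]$, this order is minimax optimal for both students on a single family satisfying those hypotheses. The ratio of the true sample complexities is $\Theta((L_\fl/L_\hr)^{1/\gamma})$, which is exponential in the depth (Theorem~\ref{thm:sep} and Corollary~\ref{cor:sep}).
\item For Lipschitz teachers in dimension $d$, with probability floor $\rho\ge0$ and $k\ge2$ candidates per step, the minimax sample complexity at fixed confidence is
\[
\Theta\Bigl(\delta^{-1}\min\bigl\{\rho^{-d},\ (L/\delta)^{d/(1+\beta)}\bigr\}\Bigr).
\]
For $k=1$ it is $\Theta(1/\delta)$. The optimal hierarchical learner needs no posterior over latent proof graphs (Theorem~\ref{thm:geom}).
\item Perfect canonicalization of copies gives the flat student the hierarchical guarantees (Proposition~\ref{prop:canon}). Canonicalizing all but an exponentially small fraction of the copies can still leave an exponential gap.
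\end{itemize}

\paragraph{Relation to prior work.}
The model, the two students and the nested-conjunction example are due to \citet{sau}. All three settings below are cases of their Setting~3, in which both students receive the same data. Appendix~\ref{sec:related} credits the techniques we adapt and compares our results with recent work on learning from traces.

\paragraph{Notational Convention.}
We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Each statement lists what its constants depend on. Logarithms are natural, and state spaces are countable.

\section{Theorem Proving as a Markov Decision Process}
\label{sec:mdp}

\paragraph{Flat and hierarchical certificates.}
A verifier is a deterministic MDP with states $\calS$, a finite set $\calA$ of $A$ actions, and a set of solved states. A \emph{flat certificate} for a theorem $s_0$ is a sequence $y$ of state--action pairs that leads from $s_0$ to a solved state. A \emph{hierarchical certificate} $\xi$ is a proof DAG with a script for each block. It consists of high-level and low-level state--action pairs, with each block counted once. Inlining all calls gives a flat certificate $\Unf(\xi)$. A fixed graph predictor proposes a possibly random DAG $\widehat M$ from $s_0$, and $\widehat M$ \emph{covers} $\xi$ if $\xi$ can be built within $\widehat M$. The horizon is large enough for all certificates considered.

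There are three decision types $\tau\in\{\fl,\hi,\lo\}$ and two students $\sigma\in\{\fl,\hr\}$. Student $\sigma$ uses the types in $I_\sigma$, where $I_\fl=\{\fl\}$ and $I_\hr=\{\hi,\lo\}$. We index the candidate actions of every type by $\calA$.

\paragraph{Represented states and lists.}
A policy sees a state through a fixed representation $x\in\calX$, which may be the state itself. Fix $1\le k<A$. A \emph{list rule} $T_\tau$ assigns a set of $k$ actions to each $x$. A policy $\pi_\tau$ gives the rule $T_\tau(x)=\Top_k(\pi_\tau(\cdot\mid x))$, with ties broken in a fixed way. Student $\sigma$ is specified by $T=(T_\tau)_{\tau\in I_\sigma}$. A certificate is \emph{listed} if each of its actions belongs to the list at its represented state.

The verifier, the hierarchical layer, the graph predictor and the representation together form the \emph{environment}.

\paragraph{Sample complexity.}
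A \emph{teacher} is a law $P$ of a theorem and a hierarchical certificate $(s_0,\xi)$, already conditioned on success. The training data for either student are $N$ independent copies of $(s_0,\Unf(\xi))$. Let $\Fail_\sigma(T)$ be the probability that the student finds no proof of a fresh theorem from $P$. This is one minus the statistical provability of \citet{why}.

A \emph{learner} is any randomized map from data to list rules. For a class $\mathfrak P$ of teachers and $\delta,\alpha\in(0,1)$, let $N^\star_\sigma(\mathfrak P)$ be the least $N$ for which some learner satisfies
\[
\PP\bigl(\Fail_\sigma(\widehat T)>\delta\bigr)\le\alpha\qquad\text{for every }P\in\mathfrak P.
\]
The learner knows the environment and $\mathfrak P$, and its computation is unlimited.

\section{Common Assumptions}

\paragraph{Quantities.}
Let $L_\tau$ be the mean number of teacher decisions of type $\tau$, and put $L_\hr=L_\hi+L_\lo$. The occurrence-weighted law $\calD_\tau$ on $\calX\times\calA$ is defined by
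\[
\EE_P\sum_{\text{decisions $(x_i,a_i)$ of type $\tau$}}f(x_i,a_i)=L_\tau\,\EE_{\calD_\tau}f .
\]
Types with $L_\tau=0$ are ignored. The teacher kernel $q_\tau(a\mid x)$ is the conditional law of the action under $\calD_\tau$. Define the omission probability, the intrinsic loss and the imitation error by
\[
o_\tau(T_\tau)=\calD_\tau\{a\notin T_\tau(x)\},\qquad
\eta_\tau=o_\tau(\Top_k q_\tau),\qquad
e_\tau(\pi)=\EE_{\calD_\tau}\KL\bigl(q_\tau(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\bigr).
\]
Let $\Delta_k(x)$ be the difference between the $k$th and $(k+1)$th largest values of $q_\tau(\cdot\mid x)$. Let $\zeta_\hr$ be the probability that $\widehat M$ does not cover $\xi$, and put $\zeta_\fl=0$.

\begin{assumption}[List search]
\label{ass:search}
The flat search succeeds if and only if a listed flat certificate exists. The hierarchical search succeeds if and only if a listed hierarchical certificate covered by $\widehat M$ exists.
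\end{assumption}

This assumption is in force throughout. Upper bounds use only the ``if'' direction. Lower bounds use only the ``only if'' direction, so they hold for every search budget.

\begin{assumption}[Small intrinsic loss]
\label{ass:small}
For both students, $\zeta_\sigma+\sum_{\tau\in I_\sigma}L_\tau\eta_\tau\le\delta/2$.
\end{assumption}

This is the first hypothesis of \citet[Theorem~6]{sau}.

\section{Setting I: Arbitrary Teacher and Given Learning Curves}

Here the environment, the teacher and the training method are arbitrary.

\begin{theorem}[Setting I sufficient trace counts]
\label{thm:curve}
Suppose Assumption~\ref{ass:small} holds. Suppose that the policies trained on $N$ traces satisfy $e_\tau(\hat\pi_\tau)\le c_\tau N^{-\gamma_\tau}$ for all $\tau\in I_\sigma$, where $c_\tau,\gamma_\tau>0$. Then their top-$k$ lists have $\Fail_\sigma\le\delta$ as soon as
\[
N\ge\max_{\tau\in I_\sigma}\bigl(48\,c_\tau L_\tau/\delta\bigr)^{1/\gamma_\tau}.
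\]
\end{theorem}

The proof needs search completeness only for the teacher's own certificate, and it allows the finite candidate set to vary with the state. It therefore applies whenever the earlier theorem does, and it lowers each exponent from $1/(p_\tau\gamma_\tau)$ to $1/\gamma_\tau$. For $\beta=1$, the new bound is of the order of the cube root of the old one.

\citet{sau} also list extra assumptions under which their order $(L/\delta)^{1/(p\gamma)}$ would be attained. By Theorem~\ref{thm:curve}, under the hypotheses of their theorem, that order is never attained with uniform constants as $L/\delta\to\infty$.

\section{Setting II: One Shared Lemma, Two Students}
\label{sec:family}

All our lower bounds use one explicit environment $\calE^\star$, which depends only on $k$, $A$ and an integer $d\ge1$. Put $r=A-k+1\ge2$ and write $\calA=\calA_0\sqcup\ZZ_r$, where $|\calA_0|=k-1$.

\paragraph{The proof system.}
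Formulas are built with $\wedge$ from atoms $B_{i,a}$, where $i\ge1$ and $a\in\calA$. We call $a$ the \emph{label} of the atom. Each occurrence of an atom carries a \emph{tag}, a rational point of $\calX=[0,1]^d$ with the $\ell_\infty$ metric. The tag models how that occurrence appears to a policy in its context. The verifier ignores tags.

A state is a list of open goals, and tactic $a$ acts on the first goal. It splits a conjunction, closes an atom with label $a$, and is rejected on any other atom. If the first goal is an atom, the state is represented by its tag. Otherwise it is represented by $z_{0,0}$, where
\[
z_{0,c}=\bigl(1-\tfrac{c}{2r},0,\dots,0\bigr),\qquad c=0,\dots,r-1 .
\]

\paragraph{Test-Time Search.}
The flat student must close every leaf of the formula. For the hierarchical student, the predicted DAG has one block for each distinct untagged subformula. Each block is solved at its leftmost occurrence, with the representation above, and is then reused. The schedule is forced, so $L_\hi=0$ and $\zeta_\hr=0$. The two students thus have the same tactics and the same representation, and they differ only in the memo table. Depth-first search realizes Assumption~\ref{ass:search} with at most $k$ verifier calls per decision.

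\paragraph{Data Generation.}
Tags come in \emph{groups} $\{z_{j,c}:c\in\ZZ_r\}$, indexed by finitely or countably many $j\ge0$, with all points distinct. Group $j$ has weight $w_j>0$, where $\sum_jw_j=1$ and $w_0\ge1/2$. Fix $u\in(0,1/k]$, with $u=1$ if $k=1$. Put $u_0=1/k$ and $u_j=u$ for $j\ge1$. The unknown parameter is $\theta=(\theta_j)_{j\ge1}$ with $\theta_j\in\ZZ_r$, and we set $\theta_0=0$. Define a law of a tag and a label by
\[
\nu_\theta(z_{j,c},a)=\frac{w_j}{r}\times
\begin{cases}
u_j,&a=c+\theta_j\in\ZZ_r,\\
(1-u_j)/(k-1),&a\in\calA_0,\\
0,&\text{otherwise.}
\end{cases}
\]
Fix integers $n\ge1$, $D\ge0$ and $1\le R\le2^D$. The teacher $P_\theta$ works as follows.
\begin{enumerate}
\item Draw labels $b_1,\dots,b_n$ independently from the label marginal of $\nu_\theta$. The lemma is $Y=B_{1,b_1}\wedge\dots\wedge B_{n,b_n}$, with a fixed bracketing.
\item The theorem is $Y^{(D)}$, where $Y^{(0)}=Y$ and $Y^{(t+1)}=Y^{(t)}\wedge Y^{(t)}$. It contains $2^D$ copies of $Y$.
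\item The $nR$ leaves in the $R$ leftmost copies are called \emph{fresh}. Given the labels, their tags are independent, and a fresh leaf with label $b$ has a tag with law $\nu_\theta(\cdot\mid b)$. All other copies repeat the tags of the leftmost copy.
\item Close each atom block by its label. Split each conjunction block by an independent uniform tactic from $\calA_0\cup\{0\}$.
\end{enumerate}
The main case is $R=2^D$, in which all copies are tagged alike and independently given the labels. Smaller $R$ models partial canonicalization. Counting nodes gives
\[
L_\fl=2^{D+1}n-1,\qquad L_\hr=2n-1+D .
\]
The numbers of fresh leaves that the two students must close are $V_\fl=nR$ and $V_\hr=n$.

\begin{theorem}[Setting II minimax trace counts]
\label{thm:sep}
For every $\gamma\in(0,1]$ and all $n,D,R$ as above, there are weights and a value of $u$ for which the class $\mathfrak P=\{P_\theta\}$ has the following properties.
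\begin{enumerate}
\item[(i)] Every teacher has $\eta_\fl=\eta_\lo=\zeta_\hr=0$ and $\Delta_k\equiv1/k$.
\item[(ii)] There is a learner such that, for every teacher, $N\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ both $e_\fl$ and $e_\lo$ are at most $8kr\alpha^{-1}(\log A)\,N^{-\gamma}$.
\item[(iii)] For all $\delta\le1/(16kr^2)$, all $\alpha\le1/(16r^2)$ and both students,
\[
\Bigl(\frac{V_\sigma}{32kr\,\delta}\Bigr)^{1/\gamma}\le N^\star_\sigma(\mathfrak P)\le\Bigl\lceil\Bigl(\frac{8kr\,V_\sigma}{\alpha\,\delta}\Bigr)^{1/\gamma}\Bigr\rceil .
\]
\end{enumerate}
The lower bounds remain valid if the lists may contain up to $A-1$ actions and may depend on the position of the goal in the formula tree.
\end{theorem}

Parts (i) and (ii) give the hypotheses of \citet[Theorem~6]{sau}, for every $\beta$, with constants independent of $n$, $D$ and $\delta$. For $k=1$ the tag determines the teacher's action, so it makes no difference whether these quantities are computed on full or on represented states.

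\begin{corollary}[Exponential minimax separation]
\label{cor:sep}
In Theorem~\ref{thm:sep}(iii), take $R=2^D$ and $n\ge D$. With constants depending only on $A,\gamma,\alpha$,
\[
N^\star_\fl\asymp(L_\fl/\delta)^{1/\gamma},\qquad
N^\star_\hr\asymp(L_\hr/\delta)^{1/\gamma},\qquad
\frac{N^\star_\fl}{N^\star_\hr}\asymp\Bigl(\frac{L_\fl}{L_\hr}\Bigr)^{1/\gamma}\asymp2^{D/\gamma}.
\]
\end{corollary}

Indeed, $L_\sigma/3\le V_\sigma\le L_\sigma$ in this case. For $n=D\ge1$, the hierarchical student needs polynomially many traces in $D$, and every flat learner needs exponentially many. The corollary also shows that the exponent in Theorem~\ref{thm:curve} is optimal for $\gamma\le1$, even under the largest possible margin.

\section{Setting III: Lipschitz Teacher, Two Students}

We now assume regularity of the teacher in place of a learning curve.

\begin{assumption}[Geometry, margin and floor]
\label{ass:geom}
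For every $s\in(0,1]$, the metric space $\calX$ has a partition into at most $Ks^{-d}$ cells of diameter at most $s$. For every type $\tau$ and all $x,x'$ of positive $\calD_\tau$-probability:
\begin{enumerate}
\item[(a)] $\tv(q_\tau(\cdot\mid x),q_\tau(\cdot\mid x'))\le\Lambda\,\mathrm{dist}(x,x')$;
\item[(b)] $\calD_\tau\{\Delta_k\le v\}\le Cv^\beta$ for all $v>0$;
\item[(c)] every nonzero value of $q_\tau(\cdot\mid x)$ is at least $\rho$.
\end{enumerate}
\end{assumption}

This is the realizable form of the margin and geometric conditions of \citet{sau}, who impose (a) and (c) on the hypothesis class. Compact spaces of doubling dimension $d$ have the partition property. We allow $\beta=0$ and $\rho=0$, which remove (b) and (c).

\paragraph{Data Generation.}
Fix $\beta\ge0$, $K\ge2^d$, $\Lambda\ge2A$, $C\ge k^\beta$ and $\rho\in[0,1/k]$. The restriction on $C$ is forced by (b), because $\Delta_k\le1/k$. Fix length bounds with
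\[
1\le\bar L_\hr\le\bar L_\fl\le2^{\bar L_\hr}-1 .
\]
Let $\mathfrak G$ be the class of all teachers in the given environment that satisfy Assumptions~\ref{ass:small} and~\ref{ass:geom} and have $L_\sigma\le\bar L_\sigma$ for both students.

\paragraph{Learning Protocols.}
Each student minimizes the empirical mean of a loss on whole traces, over list rules that are constant on the cells of a partition. The losses are
\begin{align*}
\lambda_\fl(T;s_0,y)&=\mathbf 1\{y\text{ is not listed}\},\\
\lambda_\hr(T;s_0,y)&=\PP_{\widehat M}\bigl(\text{no listed certificate $\xi'$ for $s_0$ covered by $\widehat M$ has }\Unf(\xi')=y\bigr).
\end{align*}
The second loss accepts any decomposition of the observed proof, so the teacher's latent DAG never has to be inferred.

\begin{theorem}[Setting III minimax trace counts]
\label{thm:geom}
Put
\[
\eps_\sigma=
\begin{cases}
1,&k=1,\\
\max\bigl\{\rho,\ (\delta/\bar L_\sigma)^{1/(1+\beta)}\bigr\},&k\ge2 .
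\end{cases}
\]
The following hold for both students, with constants depending only on $A,d,K,\Lambda,C$.
\begin{enumerate}
\item[(i)] In every environment, $N^\star_\sigma(\mathfrak G)\lesssim\bigl(\eps_\sigma^{-d}+\log(1/\alpha)\bigr)/\delta$.
\item[(ii)] In $\calE^\star$, if $\delta\le1/(16r^2k^{1+\beta})$ and $\alpha\le1/(16r^2)$, then $N^\star_\sigma(\mathfrak G)\gtrsim\bigl(\eps_\sigma^{-d}+\log(1/\alpha)\bigr)/\delta$.
\end{enumerate}
Part (ii) also holds for the larger, position-dependent lists of Theorem~\ref{thm:sep}.
\end{theorem}

The learning curves of \citet{sau} have $\gamma=1/\max\{d,2\}$ up to logarithms. They give the order $(L/\delta)^{\max\{d,2\}(\beta+2)/\beta}$, provided that a posterior-mismatch term is negligible. For $d=2$ and $\beta=1$ this is $L^6/\delta^6$. Theorem~\ref{thm:geom} gives $L/\delta^2$, with no floor and no mismatch term.

The theorem also says when the two minimax rates differ. If $k\ge2$ and $\rho\le(\delta/\bar L_\fl)^{1/(1+\beta)}$, then in $\calE^\star$, at fixed $\alpha$,
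\[
N^\star_\fl/N^\star_\hr\asymp(\bar L_\fl/\bar L_\hr)^{d/(1+\beta)} .
\]
This is exponential in $D$ for $\bar L_\hr=D+1$ and $\bar L_\fl=2^{D+1}-1$. If $k=1$, or if $\rho>0$ stays fixed, both students need $\Theta(\delta^{-1}\log(1/\alpha))$ traces, whatever the proof lengths.

\begin{proposition}[Perfect canonicalization]
\label{prop:canon}
Suppose that, almost surely, every represented pair $(x,a)$ of $\Unf(\xi)$ is also a represented low-level pair of $\xi$. Then every list rule satisfies $\Fail_\fl(T)\le\EE\lambda_\fl(T)\le L_\lo\,o_\lo(T)$. For such teachers, the flat search with policy $\hat\pi_\lo$ meets the hierarchical threshold of Theorem~\ref{thm:curve}, and Theorem~\ref{thm:geom}(i) holds for the flat student with $\eps_\hr$ in place of $\eps_\fl$.
\end{proposition}

Approximate canonicalization is not enough. Take $R=\lceil2^{D/2}\rceil$ in Theorem~\ref{thm:sep}. All but a fraction $2^{-D/2}$ of the copies then look exactly like the first one, and yet $N^\star_\fl/N^\star_\hr\asymp2^{D/(2\gamma)}$.

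\section{Discussion and Conclusion}

We asked whether reusing subproofs reduces the amount of data a prover needs. It can do so by an exponential factor, against every flat learner and with unlimited search. Given a learning curve $N^{-\gamma}$ with $\gamma\le1$, the worst-case cost of $L$ decisions is of order $L^{1/\gamma}$. For Lipschitz teachers with no floor and $k\ge2$, it is of order $L^{d/(1+\beta)}$.

The lower bounds concern policies that act on represented states. Some restriction of this kind is unavoidable: with a known verifier and unlimited computation, a policy that reads the full state needs no data. For $k\ge2$, our hard teachers use the same tag for goals that need different tactics. The graph predictor is held fixed, as in the theorem we improve. We make no claim that the learners of Setting~III are computationally efficient.

\appendix

\section{Related Work}
\label{sec:related}

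\paragraph{Hierarchical proving and imitation.}
The closest work is \citet{sau}. We keep their reduction from proof failure to omitted teacher actions. Their discussion of matching orders assumes a lower learning curve, a reverse conversion inequality and the absence of alternative proofs. Our lower bounds need no such assumptions. \citet{le} study how hierarchy reduces the cost of interactive expert feedback, whereas our students receive identical offline data.

\paragraph{Trace length in sample complexity.}
\citet{fbm} give horizon-independent guarantees for log-loss behavior cloning. For deterministic chain-of-thought learning, \citet{joshi} obtain logarithmic dependence on length by fitting whole traces, an idea that our loss $\lambda_\fl$ follows. \citet{hmm} remove this dependence, and \citet{li} obtains the optimal rate in terms of the Daniely--Shalev-Shwartz dimension. Our lower bounds are consistent with these results: Setting~II has infinitely many free parameters, and the length dependence in Setting~III needs stochastic kernels. For stochastic generators, \citet{dmm} show that one-step KL accuracy of order $\eps/L$ suffices, and can be necessary, for final-token KL accuracy $\eps$. They compare forms of supervision. We fix the supervision and compare provers with and without reuse.

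\paragraph{From log-loss to decisions.}
\citet{mmz} bound the top-$k$ excess risk by a square root of the excess log-loss. Better bounds are known for a single predicted action when the optimal risk is small \citep{fk,yang}. Lemma~\ref{lem:kl} is a top-$k$ version of this small-loss principle.

\paragraph{Minimax techniques.}
Hiding independent labels at rarely seen points goes back to \citet{ehkv}, and \citet{raj} use it for imitation learning. Obtaining power-law learning curves from heavy-tailed feature frequencies follows \citet{hutter}. The margin comparison in Lemma~\ref{lem:cell}(a), and the balance between grid spacing and margin mass in the lower bound, follow \citet{at}. The new ingredients are the embedding of these devices in proofs whose copies share their actions, and the use of the last list slot for a rare action, which makes length costly at zero intrinsic loss.

\section{Proofs for the Main Theorems}

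\subsection{Standing conventions}

For every $T$,
\begin{equation}
\label{eq:union}
\Fail_\sigma(T)\ \le\ \EE\lambda_\sigma(T)\ \le\ \zeta_\sigma+\sum_{\tau\in I_\sigma}L_\tau\,o_\tau(T_\tau).
\end{equation}
The first inequality is Assumption~\ref{ass:search}. For the second, the event counted by $\lambda_\sigma$ occurs only if the teacher's own certificate is uncovered or has an unlisted decision. The expected number of unlisted decisions of type $\tau$ is $L_\tau o_\tau(T_\tau)$. The same argument gives the inequality between the outer terms from completeness for the teacher's certificate alone.

For distributions $Q,Q'$ on a finite set, write $T_Q=\Top_k(Q)$, $T_{Q'}=\Top_k(Q')$ and $U=T_Q\setminus T_{Q'}$. Fix a bijection $\psi:U\to T_{Q'}\setminus T_Q$. If $\Delta$ is the gap between the $k$th and $(k+1)$th largest values of $Q$, then
\begin{equation}
\label{eq:swap}
Q'(a)\le Q'(\psi a)\quad\text{and}\quad Q(a)-Q(\psi a)\ge\Delta\qquad(a\in U).
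\end{equation}

\subsection{Setting I: from KL error to omission probability}

\begin{lemma}[Margin-free omission bound]
\label{lem:kl}
For every type $\tau$ and policy $\pi$, we have $o_\tau(\Top_k\pi)\le\frac32\eta_\tau+6\,e_\tau(\pi)$.
\end{lemma}

\begin{proof}
Fix $x$, and let $Q=q_\tau(\cdot\mid x)$, $Q'=\pi(\cdot\mid x)$ and $h_a=|\sqrt{Q(a)}-\sqrt{Q'(a)}|$. From $-\log t\ge2(1-\sqrt t)$ we get
\[
\KL(Q\|Q')\ge2-2\sum_a\sqrt{Q(a)Q'(a)}=\sum_ah_a^2 .
\]
For $a\in U$, \eqref{eq:swap} gives
\[
\sqrt{Q(a)}\le\sqrt{Q'(\psi a)}+h_a\le\sqrt{Q(\psi a)}+h_a+h_{\psi a}.
\]
Since $(s+t)^2\le\frac32s^2+3t^2$, it follows that $Q(a)\le\frac32Q(\psi a)+6(h_a^2+h_{\psi a}^2)$. Sum over $a\in U$ and add the mass outside $T_Q\cup T_{Q'}$. The sets $U$ and $\psi(U)$ are disjoint, so
\[
Q(T_{Q'}^c)\le\tfrac32Q(T_Q^c)+6\,\KL(Q\|Q').
\]
Average over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
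By \eqref{eq:union}, Lemma~\ref{lem:kl} and Assumption~\ref{ass:small},
\[
\Fail_\sigma\le\tfrac34\delta+6\sum_{\tau\in I_\sigma}L_\tau c_\tau N^{-\gamma_\tau}.
\]
The sum has at most two terms, and each is at most $\delta/48$.
\end{proof}

\subsection{A lower bound for all learners}

This subsection concerns the teachers $P_\theta$ of Section~\ref{sec:family} with arbitrary parameters. Put $\kappa=1/(2kr)$.

\begin{lemma}[Properties of the teachers]
\label{lem:basic}
For every $\theta$ the following hold.
\begin{enumerate}
\item[(a)] The label marginal of $\nu_\theta$ does not depend on $\theta$, and it gives every label probability at least $\kappa$.
\item[(b)] For $\tau\in\{\fl,\lo\}$ we have $q_\tau(\cdot\mid x)=\nu_\theta(\cdot\mid x)$. At $z_{j,c}$ this law has exactly $k$ nonzero values, the least of which is $u_j$. Hence $\eta_\tau=0$ and $\Delta_k(z_{j,c})=u_j$. Each group $j\ge1$ has $\calD_\tau$-probability at most $w_j$.
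\item[(c)] Take any $V$ fresh leaves, and for each such leaf $\ell$ take a set $E_\ell\subseteq\calX\times\calA$. The probability that some $\ell$ has its tag--label pair in $E_\ell$ is at least $\frac12\sum_\ell\min\{\nu_\theta(E_\ell),\kappa/V\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A label in $\ZZ_r$ has probability $\sum_jw_ju_j/r\ge w_0/(kr)$. A label in $\calA_0$ has probability $\sum_jw_j(1-u_j)/(k-1)\ge w_0/k$.

(b) Every leaf has tag--label law $\nu_\theta$. Every conjunction is represented by $z_{0,0}$, and its action is uniform on $\calA_0\cup\{0\}$, which is the law $\nu_\theta(\cdot\mid z_{0,0})$. Thus $\calD_\tau$ is a mixture of $\nu_\theta$ and a law at $z_{0,0}$ with the same kernel. For $k\ge2$ we have $u_j\le1/k\le(1-u_j)/(k-1)$, which identifies the least nonzero value.

(c) Let $p_\ell(b)$ be the probability of $E_\ell$ under $\nu_\theta$ given the label $b$, and put $\bar p_\ell=\min\{p_\ell,1/V\}$. Given all labels, the fresh tags are independent. Evaluating each $\bar p_\ell$ at the label of leaf $\ell$, the conditional probability of the union is at least
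\[
1-\exp\Bigl(-\sum_\ell\bar p_\ell\Bigr)\ge\frac12\sum_\ell\bar p_\ell ,
\]
because the sum is at most $1$. If $p_\ell(b)\le1/V$ for all $b$, then $\EE\bar p_\ell=\nu_\theta(E_\ell)$. Otherwise $\EE\bar p_\ell\ge\kappa/V$ by (a).
\end{proof}

Call a group $j\ge1$ \emph{revealed} if some leaf in the training data has its tag in group $j$ and its label in $\ZZ_r$. Each fresh leaf reveals group $j$ with probability $uw_j$.

\begin{lemma}[Unrevealed groups cause failure]
\label{lem:lower}
Let $J$ be a finite set of groups $j\ge1$ with total weight $w_J$, and suppose $\min\{V_\sigma uw_J,\kappa\}\ge8r\delta$. Consider any learner for student $\sigma$ that uses $N$ traces and outputs position-dependent lists of size at most $A-1$. Let $\alpha^\ast=\sup_\theta\PP_\theta(\Fail_\sigma>\delta)$.
\begin{enumerate}
\item[(a)] If $NnRuw_j\le1/2$ for all $j\in J$, then $\alpha^\ast\ge1/(4r)$.
\item[(b)] If $nRuw_J<1$, then $\alpha^\ast\ge(1-nRuw_J)^N/(4r)$.
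\end{enumerate}
\end{lemma}

\begin{proof}
Write $V=V_\sigma$, and let $\ell$ range over the $V$ fresh leaves that the student must close. Let $T_\ell$ be its list rule at position $\ell$. Call $(\ell,j,c)$ \emph{deficient} if $T_\ell(z_{j,c})$ misses an action in the support of $\nu_\theta(\cdot\mid z_{j,c})$. Put
\[
g_\ell=\sum_{j\in J}\sum_{c\in\ZZ_r}\frac{w_j}{rw_J}\mathbf 1\{(\ell,j,c)\text{ is deficient}\}\in[0,1],\qquad g=\frac1V\sum_\ell g_\ell .
\]

We first bound the failure probability in terms of $g$. An atom is closed only by its label. Hence no listed certificate exists if some leaf $\ell$ has its pair in $E_\ell=\{(x,a):a\notin T_\ell(x)\}$. Lemma~\ref{lem:basic}(b) gives $\nu_\theta(E_\ell)\ge uw_Jg_\ell$. By Lemma~\ref{lem:basic}(c),
\[
\Fail_\sigma\ge\frac12\sum_\ell g_\ell\min\{uw_J,\kappa/V\}\ge4r\delta g .
\]
So $g>1/(4r)$ implies $\Fail_\sigma>\delta$.

Now let the coordinates of $\theta$ be independent and uniform. Generate the training data as follows. Draw a sample $\omega$ of $N$ traces from the teacher with parameter $0$, independently of $\theta$. At each leaf whose label $a$ lies in $\ZZ_r$, the tag has the form $z_{j,a}$; replace it by $z_{j,a-\theta_j}$. Leave everything else unchanged. Given $\theta$, the result is a sample from $P_\theta$. This holds because the joint law of the labels and groups does not depend on $\theta$, and neither does the law of a tag given a label in $\calA_0$.

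The set of revealed groups is a function of $\omega$, and the data do not depend on $\theta_j$ when $j$ is unrevealed. Fix $\omega$ and an unrevealed $j$. Condition also on the learner's randomness and on the other coordinates of $\theta$. Then $T_\ell(z_{j,c})$ is fixed and misses some action $a$, while $\theta_j$ is uniform. If $a\in\calA_0$, then $(\ell,j,c)$ is deficient. If $a\in\ZZ_r$, then $a=c+\theta_j$ with probability $1/r$. Therefore
\begin{equation}
\label{eq:g}
\EE[g\mid\omega]\ge\frac1r\sum_{j\in J}\frac{w_j}{w_J}\mathbf 1\{j\text{ is unrevealed}\}.
\end{equation}

In case (a), a union bound over the $NnR$ fresh training leaves shows that each $j\in J$ is unrevealed with probability at least $1/2$. Thus $\EE g\ge1/(2r)$. Since $g\le1$,
\[
\PP\bigl(g>1/(4r)\bigr)\ge\EE g-1/(4r)\ge1/(4r).
\]
In case (b), no group of $J$ is revealed with probability at least $(1-nRuw_J)^N$. Given this event, $g$ has mean at least $1/r$ by \eqref{eq:g}, so it exceeds $1/(4r)$ with probability at least $1/(4r)$. In both cases the supremum over $\theta$ is at least the average.
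\end{proof}

\subsection{Setting II: minimax trace counts}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Put $W=nR$, $u=1/k$ and $w_0=1/2$. For each \emph{level} $t\ge1$, create $\lceil W2^{t/\gamma-t}\rceil$ groups of equal weight and total weight $2^{-t-1}$. Place their tags at any distinct unused rational points. Since $\gamma\le1$, the number inside the ceiling is at least $1$. A group $j$ of level $t$ therefore satisfies
\begin{equation}
\label{eq:weights}
\tfrac14\,2^{-t/\gamma}\le Ww_j\le\tfrac12\,2^{-t/\gamma}.
\end{equation}
Part (i) follows from Lemma~\ref{lem:basic}(b) and the definition of $\calE^\star$.

\emph{The learning curve.}
A leaf with tag $z_{j,c}$ and label $a\in\ZZ_r$ shows that $\theta_j=a-c$. The learner outputs the exact teacher kernel on group $0$ and on the revealed groups, and the uniform law on $\calA$ elsewhere. Let $Z$ be the total weight of the unrevealed groups. Lemma~\ref{lem:basic}(b) gives $e_\fl,e_\lo\le Z\log A$.

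By Lemma~\ref{lem:basic}(c) and \eqref{eq:weights}, one trace reveals a given group $j$ of level $t$ with probability at least
\[
\tfrac12\min\{Ww_j/k,\ \kappa\}\ge\tfrac12\kappa\,2^{-t/\gamma},
\]
where we used $\kappa\le1/(4k)$. With $H=(\kappa N/2)^\gamma$ this gives
\[
\EE Z\le\sum_{t\ge1}2^{-t-1}\exp\bigl(-(H2^{-t})^{1/\gamma}\bigr).
\]
The terms with $2^t>H$ sum to at most $1/H$. For $v\ge1$ we have $\exp(-v^{1/\gamma})\le e^{-v}\le v^{-2}$. Each term with $2^t\le H$ is thus at most $2^{t-1}/H^2$, and these terms also sum to at most $1/H$. Hence $\EE Z\le2/H\le8krN^{-\gamma}$. By Markov's inequality, with probability at least $1-\alpha$,
\begin{equation}
\label{eq:Z}
Z\le8kr\alpha^{-1}N^{-\gamma}.
\end{equation}
This proves (ii).

\emph{The upper bound.}
On group $0$ and on the revealed groups, the learned list is the support of the teacher kernel. The tags of the leaves that are not fresh are copies of fresh tags. So the student fails only if one of its $V_\sigma$ fresh leaves has a tag in an unrevealed group. Thus $\Fail_\sigma\le V_\sigma Z$, and \eqref{eq:Z} gives the upper bound in (iii).

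\emph{The lower bound.}
Let $t$ be the largest integer with $2^t\le V_\sigma/(16kr\delta)$. The bound on $\delta$ gives $t\ge1$ and $\kappa\ge8r\delta$. Let $J$ be the set of groups of level $t$. Then $V_\sigma uw_J=V_\sigma2^{-t-1}/k\ge8r\delta$. If $N\le2^{t/\gamma}$, then \eqref{eq:weights} gives $NWuw_j\le1/2$ for all $j\in J$. Lemma~\ref{lem:lower}(a) then shows that $\alpha^\ast\ge1/(4r)>\alpha$ for every learner. Therefore
\[
N^\star_\sigma>2^{t/\gamma}>\bigl(V_\sigma/(32kr\delta)\bigr)^{1/\gamma}.\qedhere
\]
\end{proof}

\subsection{Setting III: the upper bound}

\begin{lemma}[Lists from a nearby state]
\label{lem:cell}
Suppose $|Q(a)-Q'(a)|\le t$ for all $a$. Let $\eta=Q(T_Q^c)$, let $\Delta$ be as in \eqref{eq:swap}, and let $X=Q(T_{Q'}^c)-\eta$.
\begin{enumerate}
\item[(a)] $X\le2kt\,\mathbf 1\{\Delta\le2t\}$.
\item[(b)] If all nonzero values of $Q$ are at least $\rho>0$ and $t\le\rho/8$, then $X\le\eta/4$.
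\item[(c)] If $k=1$ and $t\le1/32$, then $X\le\eta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $X=\sum_{a\in U}(Q(a)-Q(\psi a))$. By \eqref{eq:swap}, each of the at most $k$ terms lies in $[\Delta,2t]$. This proves (a).

For (b), if $Q(\psi a)=0$, then $Q(a)\le2t<\rho$, so $Q(a)=0$ and the term vanishes. Otherwise the term is at most $2t\le Q(\psi a)/4$. Finally, $\sum_{a\in U}Q(\psi a)\le\eta$.

For (c), we may assume $U=\{a\}$. Then $Q(a)=1-\eta$ and $Q(\psi a)\le\eta$, so $1-2\eta\le X\le1/16$. Hence $\eta\ge1/4$ and $X\le\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}(i)]
Put $t=1/32$ if $k=1$, and otherwise put
\[
t=\max\Bigl\{\frac\rho8,\ \frac12\Bigl(\frac{\delta}{8kC\bar L_\sigma}\Bigr)^{1/(1+\beta)}\Bigr\}.
\]
In both cases $\eps_\sigma/(32kC)\le t\le1$. Partition $\calX$ into at most $K(\Lambda/t)^d$ cells of diameter at most $t/\Lambda$. Let $\calH$ be the set of all $T=(T_\tau)_{\tau\in I_\sigma}$ that are constant on cells. Then
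\[
\log|\calH|\le2AK(\Lambda/t)^d\lesssim\eps_\sigma^{-d}.
\]

We first find a good rule $T^\circ\in\calH$. In each cell of positive $\calD_\tau$-probability, choose a point $x'$ of positive probability and use the list $\Top_k(q_\tau(\cdot\mid x'))$. Use any list in the other cells. By Assumption~\ref{ass:geom}(a), Lemma~\ref{lem:cell} applies to $Q=q_\tau(\cdot\mid x)$ and $Q'=q_\tau(\cdot\mid x')$ for almost every $x$ in the cell. If $k=1$ or $t=\rho/8$, parts (c) and (b) give $o_\tau(T^\circ_\tau)-\eta_\tau\le\eta_\tau/4$. Otherwise part (a) and the margin condition give
\[
o_\tau(T^\circ_\tau)-\eta_\tau\le kC(2t)^{1+\beta}=\delta/(8\bar L_\sigma).
\]
In every case $\sum_{\tau\in I_\sigma}L_\tau(o_\tau(T^\circ_\tau)-\eta_\tau)\le\delta/8$. By \eqref{eq:union} and Assumption~\ref{ass:small}, $\EE\lambda_\sigma(T^\circ)\le5\delta/8$.

For a fixed rule, the losses on the $N$ traces are independent, identically distributed and in $[0,1]$. We use the multiplicative Chernoff bounds for their average, with $s\in(0,1]$. If the mean is at most $\mu$, the average is at least $(1+s)\mu$ with probability at most $e^{-Ns^2\mu/3}$. If the mean is at least $\mu$, the average is at most $(1-s)\mu$ with probability at most $e^{-Ns^2\mu/2}$.

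With $s=1/5$, the empirical loss of $T^\circ$ is below $3\delta/4$ except with probability $e^{-N\delta/120}$. With $s=1/4$, each rule with $\EE\lambda_\sigma>\delta$ has empirical loss above $3\delta/4$ except with probability $e^{-N\delta/32}$. Suppose
\[
N\ge120\,\delta^{-1}\bigl(\log|\calH|+\log(2/\alpha)\bigr).
\]
By a union bound, with probability at least $1-\alpha$ every empirical minimizer $\widehat T$ satisfies $\Fail_\sigma(\widehat T)\le\EE\lambda_\sigma(\widehat T)\le\delta$.
\end{proof}

\subsection{Setting III: the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:geom}(ii)]
We choose teachers $P_\theta$ with $R=2^D$, check that they lie in $\mathfrak G$, and apply Lemma~\ref{lem:lower}.

\emph{The formulas.}
For the flat student, take $n=1$ and the largest $D$ with $2^{D+1}-1\le\bar L_\fl$. Then $L_\hr=D+1\le\bar L_\hr$. For the hierarchical student, take $D=0$ and $n=\lfloor(\bar L_\hr+1)/2\rfloor$. Then $L_\fl=L_\hr=2n-1\le\bar L_\hr$. In both cases the two length bounds hold, and
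\[
V:=V_\sigma=nR\ge\bar L_\sigma/4 .
\]

\emph{The tags.}
Put $u=1$ if $k=1$, and $u=\max\{\rho,(16r\delta/V)^{1/(1+\beta)}\}$ otherwise. Put
\[
w=\frac{8r\delta}{Vu},\qquad m=\lfloor u^{-d}\rfloor .
\]
The bounds on $\delta$, $\rho$ and $V$ give
\[
\rho\le u\le1/k,\qquad w\le u^\beta/2\le1/2,\qquad 8r\delta\le\kappa,\qquad u\le64r\,\eps_\sigma .
\]
Let $J=\{1,\dots,m\}$, $w_j=w/m$ for $j\in J$, and $w_0=1-w$. With $h=\lfloor r/u\rfloor$, the grid $\{0,\frac1{2h},\dots,\frac12\}^d$ has $(h+1)^d\ge(r/u)^d\ge rm$ points. Place the tags of the groups in $J$ at distinct grid points.

\emph{Membership in $\mathfrak G$.}
The cube has the partition property with $K=2^d$. Lemma~\ref{lem:basic}(b) gives Assumption~\ref{ass:small} and the floor condition.

Two tags from groups in $J$ are at distance at least $u/(2r)$, and their kernels differ by at most $u$ in total variation. A tag of group $0$ is at distance at least $1/(2r)$ from every other tag. The kernel is therefore Lipschitz with constant $2r\le\Lambda$.

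For the margin, $\calD_\tau\{\Delta_k\le v\}$ is zero if $v<u$. It is at most $w\le v^\beta$ if $u\le v<1/k$. It is at most $1\le k^\beta v^\beta$ if $v\ge1/k$. Since $C\ge k^\beta$, the margin condition holds.

\emph{The sample size.}
We have $Vuw_J=nRuw_J=8r\delta\le\kappa$, so Lemma~\ref{lem:lower} applies. Suppose some learner using $N$ traces has $\alpha^\ast\le\alpha$. Since $\alpha<1/(4r)$, part (a) forces
\[
N>\frac{m}{16r\delta}\ge\frac{(64r\,\eps_\sigma)^{-d}}{32r\delta}.
\]
Part (b), together with $1-s\ge e^{-2s}$ for $s\in[0,1/2]$, gives $e^{-16r\delta N}\le4r\alpha\le\sqrt\alpha$. Hence
\[
N\ge\frac{\log(1/\alpha)}{32r\delta}.
\]
The average of the two lower bounds is the claim.
\end{proof}

\subsection{Perfect canonicalization}

\begin{proof}[Proof of Proposition~\ref{prop:canon}]
If $\Unf(\xi)$ is not listed by $T$, then some low-level pair $(x,a)$ of $\xi$ has $a\notin T(x)$. The expected number of such pairs is $L_\lo o_\lo(T)$, which proves the inequality. Assumption~\ref{ass:small} gives $L_\lo\eta_\lo\le\delta/2$, and in Setting~III we have $L_\lo\le\bar L_\hr$. The proofs of Theorem~\ref{thm:curve} and Theorem~\ref{thm:geom}(i) now apply with the single type $\lo$ and with this inequality in place of \eqref{eq:union}.
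\end{proof}

\end{document}
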